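# The Optimal Bias of Single-Output Critics for Dynamic Spectral Risk Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A critic for a dynamic spectral risk measure can carry additional networks for quantiles, or it can keep a single output and simulate $m$ inner transitions at each visited state. We ask how small the bias of the second kind of critic can be when its scoring function is designed freely. For every spectrum with finite support in $(0,1)$, we (i) show that the optimal worst-case bias has order $m^{-2}$, against $m^{-1/2}$ for the usual nested estimator and $m^{-1}$ for the best least-squares target, (ii) determine the optimal order under any bounds on the gradient noise and the conditioning of the score, and (iii) show that the bias accumulates over periods. The orders in (i) and (ii) are sharp up to constants that depend only on the spectrum.

## 1. Introduction

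In risk-sensitive reinforcement learning with a time-consistent objective, the critic has to learn a conditional risk measure of the running risk-to-go. Spectral risk measures other than the mean are not elicitable [10, 22], so this is not an ordinary regression problem.

Two remedies are in use. The *nested approach* [6] keeps one network, draws $m$ inner transitions from each visited state, and regresses on their empirical risk. The *elicitable approach* of Coache, Jaimungal and Cartea [7] uses one transition, and adds a network for each quantile in the spectrum through the scores of [8]. The two are compared experimentally in [7].

Only the second approach has had its scoring function designed for the task. This suggests a question: *with one output and $m$ inner transitions, how close to the risk can the minimiser of an expected score be?*

For the empirical risk, the answer is known. Its worst-case bias for the conditional value-at-risk (CVaR) has order $m^{-1/2}$, with improvements when the quantile function is smooth [15]; see [16] for spectral risks. Multilevel randomisation can remove the bias, but uses unbounded batches [2].

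Scores of several observations were introduced in [5]. They elicit polynomial distortions exactly [12], and exact finite-sample representations for piecewise polynomial distortions are studied in [4]. Polynomial approximation is also an established way to reduce the bias in estimating nonsmooth functionals [3]. For CVaR this route stops at order $m^{-1}$, the error in approximating a kink by a polynomial of degree $m$ [1]. We are not aware of a better worst-case rate, or of a quantitative lower bound for general scores.

Our contributions are as follows: (i) we construct scores whose minimiser is within $O(m^{-2})$ of the risk for every cost distribution on a bounded interval; (ii) we prove that no continuous scalar statistic elicitable with $m$ observations does better, whatever link function is applied to it; (iii) we find the sharp trade-off between bias, inner transitions, gradient noise and conditioning; and (iv) we carry the bounds over to several periods. The trade-off supports the design of [7]: at polynomial noise levels, a single-output critic can improve on the nested approach only by a factor of order $(\log m)^{3/2}$.

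Several ideas are borrowed. Counting sign changes along a curve goes back to [17], and trade-offs between the degree and the size of threshold polynomials appear in [21]. Chebyshev polynomials are used in [14] to recognise intersections of halfspaces with a margin. Applied to the Rockafellar–Uryasev formula, that device tests the risk against a fixed threshold with margin of order $(\log m/m)^2$. To remove the logarithm and obtain a unique minimiser, we use the observation of [13] that a Gibbs average of a convex function is close to its minimum.

Section 2 fixes the setting and Section 3 states the main results. Sections 4 and 5 prove the lower and upper bounds. Section 6 treats several periods, and Section 7 concludes.

## 2. Dynamic Risk Setting

As in [7], the one-step risk measure is
$$\rho=\sum_{j=1}^r p_j\,\mathrm{CVaR}_{\alpha_j},\qquad 0<\alpha_1<\dots<\alpha_r<1,\quad p_j>0,\quad \sum_j p_j=1 .$$
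Write $\kappa_j=p_j/(1-\alpha_j)$ and $\kappa=\sum_j\kappa_j$. Throughout, $c$ and $C$ are positive constants that depend only on the spectrum and may change from line to line.

The value function of a fixed policy satisfies the recursion [20]
$$V_t(s)=\rho\big(c_t+V_{t+1}(s_{t+1})\mid s_t=s\big),\qquad t=0,\dots,T,\qquad V_{T+1}=0 .$$
Until Section 6 we consider one state and one period, and rescale the running risk-to-go $Y=c_t+V_{t+1}(s_{t+1})$ to lie in $[0,1]$. Let $\mathbb F$ be the set of laws on $[0,1]$, identified with their distribution functions. The left quantile function of $F\in\mathbb F$ is denoted by $Q$.

We use two standard representations. The first is
$$\rho(F)=\int_0^1 g(F(y))\,dy,\qquad g(u)=\sum_j p_j\min\Big\{1,\frac{1-u}{1-\alpha_j}\Big\}.\tag{2.1}$$
The function $g$ is nonincreasing and $\kappa$-Lipschitz. The second [19] is
$$\rho(F)=\min_{q\in[0,1]^r}\Lambda(q,F),\qquad \Lambda(q,F)=\mathbb E_F\,\lambda(q,Y),\qquad \lambda(q,y)=\sum_j\big(p_jq_j+\kappa_j(y-q_j)_+\big).$$
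Here $0\le\lambda\le\kappa$, and the minimum is attained at $q_j=Q(\alpha_j)$.

The function $\Lambda$ is convex and separable in $q$, with right partial derivatives $\kappa_j(F(q_j)-\alpha_j)$. Hence, if each $q_j$ lies between $Q(u_j^-)$ and $Q(u_j^+)$, then
$$0\le\Lambda(q,F)-\rho(F)\le\sum_j\kappa_j\max_\pm|u_j^\pm-\alpha_j| .\tag{2.2}$$

## 3. Scoring Functions with Inner Transitions

**Definition 3.1.** Let $\mathbb A\subseteq\mathbb R$. An *$m$-sample score* is a map $S:\mathbb A\times[0,1]^m\to\mathbb R$ such that each $S(a,\cdot)$ is bounded and Borel. It *elicits* $\Gamma:\mathbb F\to\mathbb A$ if, for every $F$, the value $\Gamma(F)$ is the unique minimiser of
$$\bar S(a,F)=\mathbb E\,S(a,Y_1,\dots,Y_m),\qquad Y_1,\dots,Y_m\ \text{i.i.d. with law }F .$$
Its *bias* is $\sup_{F\in\mathbb F}|\Gamma(F)-\rho(F)|$.

Some regularity is needed for a lower bound, because one real number can encode a whole distribution [9]. We call $\Gamma$ *continuous* if it is continuous on the simplex of laws carried by each finite set.

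**Theorem 3.2.** *If an $m$-sample score elicits a continuous $\Gamma$, then there are finitely supported $F,F'\in\mathbb F$ with*
$$\Gamma(F)=\Gamma(F')\qquad\text{and}\qquad\rho(F)-\rho(F')\ge c\,m^{-2}.$$
*Conversely, for every $m$, some $m$-sample score elicits a continuous $\Gamma$ and has bias at most $Cm^{-2}$.*

Critics are trained by stochastic gradient methods, so we also measure the quality of the gradient. From now on $\mathbb A=[-1,2]$, except in the first assertion of Theorem 3.2.

**Definition 3.3.** The class $\mathcal S(m,B,K)$ consists of the $m$-sample scores that are continuously differentiable in $a$, have a bounded derivative $S'=\partial_aS$, and elicit some $\Gamma$ such that, for all $a$ and $F$,
$$(a-\Gamma(F))^2\le(a-\Gamma(F))\,\bar S'(a,F)\le K\,(a-\Gamma(F))^2,\tag{3.1}$$
$$\operatorname{Var}_F S'(a,Y_1,\dots,Y_m)\le B^2/m .\tag{3.2}$$
Setting $K=\infty$ or $B=\infty$ removes the corresponding upper bound. We write $\mathcal E(m,B,K)$ for the infimum of the bias over this class.

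The first inequality in (3.1) fixes the scale of the score and rules out spurious stationary points. The parameter $K$ is a condition number, and $K=1$ corresponds to least squares. The parameter $B$ measures the noise relative to the Monte Carlo rate.

For example, let $F_m$ be the empirical law. By (2.1),
$$\mathbb E\big(\rho(F_m)-\rho(F)\big)^2\le\kappa^2\int_0^1\operatorname{Var}F_m(y)\,dy\le\frac{\kappa^2}{4m}.\tag{3.3}$$
So the nested score $\frac12(a-\rho(F_m))^2$ belongs to $\mathcal S(m,\kappa,1)$ and has bias at most $\kappa/(2\sqrt m)$.

**Theorem 3.4.** *Let $m\ge1$, $B\in[\kappa,\infty]$ and $K\in[1,\infty]$. Put*
$$L=\min\{m,\,1+\log B\},\qquad \ell=\min\{L,\,1+\log K\}.$$
*Then*
$$\frac{c}{\ell\sqrt{mL}}\le\mathcal E(m,B,K)\le\frac{C}{\ell\sqrt{mL}} .$$

The following table gives the optimal order in the main regimes.

| | $K=1$ | $K=m$ | $K=\infty$ |
|---|---|---|---|
| $B=\kappa$ | $m^{-1/2}$ | $m^{-1/2}$ | $m^{-1/2}$ |
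| $B=m$ | $(m\log m)^{-1/2}$ | $m^{-1/2}(\log m)^{-3/2}$ | $m^{-1/2}(\log m)^{-3/2}$ |
| $B=\infty$ | $m^{-1}$ | $(m\log m)^{-1}$ | $m^{-2}$ |

## 4. Lower Bounds

In this section we exhibit a parabola of distributions along which the risk oscillates. Expected scores are polynomials along this parabola, which limits their ability to follow the oscillation.

### 4.1. An Oscillating Family of Costs

Let $\alpha=\alpha_r$, $\alpha_0=0$ and $\tau=\frac18\min\{\alpha_r-\alpha_{r-1},\,1-\alpha_r\}$. Fix $\omega\in(0,\tau]$ and an integer $n\ge1$. For $\theta\in[-\tau,\tau]^2$, define $F_\theta\in\mathbb F$ by
$$F_\theta(y)=\begin{cases}\alpha+\theta_1-\dfrac{(n-i)\omega}{n}, & \dfrac{i-1}{2n}\le y<\dfrac{i}{2n},\quad i=1,\dots,n,\\[2mm] \dfrac{1+\alpha}{2}+\theta_2, & \dfrac12\le y<1 .\end{cases}$$
As measures,
$$F_\theta=F_0+\theta_1(\delta_0-\delta_{1/2})+\theta_2(\delta_{1/2}-\delta_1),\tag{4.1}$$
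and $F_0$ gives mass at least $\tau$ to each of $0,\frac12,1$.

Consider the parabola
$$\theta(x)=\Big(x,\ -\frac{\kappa-\kappa_r}{\kappa}\,x-\frac{\kappa_r}{\kappa}\,\frac{x(x+\omega/n)}{2\omega}\Big).$$
It satisfies $\|\theta(x)\|_\infty\le\omega$ for $x\in[0,\omega]$, and $\|\theta(x)\|_\infty\le3\omega$ for complex $|x|\le2\omega$.

**Lemma 4.1.** *Let $\gamma=\kappa_r\omega/(32n^2)$, $a_0=\rho(F_0)-\gamma$ and $x_k=k\omega/(2n)$. Then*
$$\rho(F_{\theta(x_k)})=a_0+(-1)^k\gamma,\qquad k=0,\dots,2n .$$

*Proof.* The slope of $g$ is $-(\kappa-\kappa_r)$ on $(\alpha_{r-1},\alpha_r)$ and $-\kappa$ on $(\alpha_r,1)$. By (2.1),
$$\rho(F_\theta)=\rho(F_0)-\frac{\kappa-\kappa_r}{2}\theta_1-\frac{\kappa_r}{2n}\sum_{i=0}^{n-1}\Big(\theta_1-\frac{i\omega}{n}\Big)_+-\frac\kappa2\theta_2 .$$
For $x\in[0,\omega]$, let $u$ be the fractional part of $nx/\omega$. Summing the arithmetic progression gives
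$$\sum_{i=0}^{n-1}\Big(x-\frac{i\omega}n\Big)_+=\frac{n\,x(x+\omega/n)}{2\omega}+\frac{\omega}{2n}u(1-u).$$
Therefore $\rho(F_{\theta(x)})=\rho(F_0)-8\gamma\,u(1-u)$. At the points $x_k$, the value of $u$ alternates between $0$ and $\frac12$. ∎

### 4.2. Continuous Statistics

*Proof of the first assertion of Theorem 3.2.* Take $\omega=\tau$ and $n=m+1$. Let $\mathbb F^+$ and $\mathbb F^-$ be the sets of finitely supported laws with $\rho\ge a_0+\gamma$ and $\rho\le a_0-\gamma$, respectively.

Since $g$ is nonincreasing, $\mathbb F^+$ is star-shaped about $\delta_1$ and $\mathbb F^-$ is star-shaped about $\delta_0$. Hence $\Gamma(\mathbb F^+)$ and $\Gamma(\mathbb F^-)$ are intervals. As $2\gamma\ge cm^{-2}$, it suffices to show that they meet.

Suppose they do not, and say $\Gamma(\mathbb F^-)$ lies to the left; the other case is symmetric. Put
$$a=\max_{k\text{ odd}}\Gamma(F_{\theta(x_k)}),\qquad a'=\min_{k\text{ even}}\Gamma(F_{\theta(x_k)}),$$
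so that $a<a'$. By continuity, $\Gamma(F_{\theta(x)})$ takes both values on every interval $[x_k,x_{k+1}]$.

The function $x\mapsto\bar S(a',F_{\theta(x)})-\bar S(a,F_{\theta(x)})$ is positive where $\Gamma=a$ and negative where $\Gamma=a'$. It is thus nonzero and has at least $2n=2m+2$ zeros. But by (4.1) it is a polynomial of degree at most $2m$, a contradiction. ∎

### 4.3. Noise and Conditioning

We use two classical facts (see e.g. [18]).

* *Bernstein's lemma.* A polynomial of degree at most $m$ that is bounded by $1$ on $[-1,1]$ is bounded by $(1+\sqrt2)^m$ on the unit disc.
* *The two-constants theorem.* If a function is holomorphic near the closed unit disc, bounded there by $e^{H}\geq 1$, and bounded by $1$ on $[-1,1]$, then its modulus at $is$ is at most $e^{2Hs}$ for $0<s<1$. Indeed, in the half-disc the harmonic measure of the semicircle at $is$ is $\frac4\pi\arctan s\le2s$.

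We write $\operatorname{sinc}z=(\sin z)/z$ and note that
$$|\operatorname{sinc}z|\le e^{|\operatorname{Im}z|}\min\{1,|z|^{-1}\}\le\frac{2e^{|\operatorname{Im}z|}}{1+|z|}.\tag{4.2}$$

*Proof of the lower bound in Theorem 3.4.* Set
$$R=\tau\sqrt{L/m},\qquad R_0=\frac{R\ell}{2L},\qquad\omega=\frac{R_0}3,\qquad n=\lceil C_*\ell\rceil ,$$
where $C_*\ge2$ is chosen at the end. The constants in Steps 1 and 2 do not depend on $C_*$. Since $\gamma$ has order $1/(\ell\sqrt{mL})$, it suffices to rule out a score $S\in\mathcal S(m,B,K)$ with bias at most $\gamma/2$.

For such a score, let $\Psi(\theta)=\bar S'(a_0,F_\theta)$. This is a polynomial of degree at most $m$, which we extend to $\mathbb C^2$. By Lemma 4.1 and (3.1), the numbers $\Psi(\theta(x_k))$ alternate in sign and have modulus at least $\gamma/2$. Thus
$$|\Psi(0)|\ge\gamma/2,\qquad\text{and }x\mapsto\Psi(\theta(x))\text{ has at least }2n\text{ zeros in }(0,\omega).\tag{4.3}$$
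If $\ell=m$, this contradicts the degree bound $2m$. Assume from now on that $\ell<m$.

*Step 1: $|\Psi(\theta)|\le Re^{CL}$ for complex $\|\theta\|_\infty\le R$.*

If $L=m$, then $R=\tau$ and $K\le e^m$. By (3.1), $|\Psi|\le3e^m$ on $[-\tau,\tau]^2$. Bernstein's lemma, applied in each variable, gives the claim.

If $L<m$, then $B\le e^L$. Let $l_\theta$ be the density of the complex measure (4.1) with respect to $F_0$. Then $\mathbb E_{F_0}l_\theta=1$ and $\mathbb E_{F_0}|l_\theta|^2\le1+6R^2/\tau$. By (3.2) and the Cauchy–Schwarz inequality,
$$|\Psi(\theta)-\Psi(0)|=\Big|\mathbb E_{F_0}\Big[\big(S'(a_0,Y_1,\dots,Y_m)-\Psi(0)\big)\prod_{i=1}^m l_\theta(Y_i)\Big]\Big|\le\frac{B}{\sqrt m}\,e^{3\tau L}.$$
By (4.3), $\Psi$ vanishes somewhere in this polydisc, so $|\Psi(0)|$ obeys the same bound. Since $R\ge\tau/\sqrt m$, the claim follows.

*Step 2: $|\Psi(\theta)|\le R_0e^{C\ell}$ for complex $\|\theta\|_\infty\le R_0$.*

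If $\ell=L$, this follows from Step 1. Otherwise $K\le e^\ell$. For real $\|\theta\|_\infty\le R$, the Lipschitz property of $g$ and (3.1) give
$$|\Psi(\theta)|\le K\,|a_0-\Gamma(F_\theta)|\le K\kappa\,(R_0+|\theta_1|+|\theta_2|).$$
Define
$$\Theta(\theta)=\frac{\Psi(\theta)}{4K\kappa R_0}\operatorname{sinc}\Big(\frac{\theta_1}{R_0}\Big)\operatorname{sinc}\Big(\frac{\theta_2}{R_0}\Big).$$
By (4.2), $|\Theta|\le1$ on $[-R,R]^2$. By Step 1 and $R/R_0\le2L$, we also have $|\Theta|\le e^{CL}$ on the polydisc of radius $R$.

Let $\theta=u+iv$ with $u,v\in\mathbb R^2$ and $\|\theta\|_\infty\le R_0$. Apply the two-constants theorem to
$$\zeta\mapsto\Theta\Big(u+\zeta\,\frac{R}{2R_0}\,v\Big)$$
at $\zeta=i\ell/L$. It gives $|\Theta(\theta)|\le e^{C\ell}$. Since $|\operatorname{sinc}|\ge\frac12$ on the unit disc, the claim follows.

*Step 3.* Apply Jensen's formula to $\Psi(\theta(x))$ on the disc $|x|\le2\omega$. By (4.3) and Step 2,
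$$\frac{\kappa_r\omega}{64n^2}\le|\Psi(0)|\le4^{-n}\max_{|x|=2\omega}|\Psi(\theta(x))|\le3\omega\,4^{-n}e^{C\ell}.$$
This is false when $C_*$ is large enough. ∎

## 5. Construction of the Score

The upper bounds follow from a two-parameter family of scores.

**Proposition 5.1.** *There is a constant $\bar C\ge4$, depending only on the spectrum, with the following property. Let $d\ge1$ be an integer, let $\max\{\bar Cd,\sqrt m\}\le D\le m/\bar C$, and put $B_0=\exp(\bar C(d+D^2/m))$. Then*
$$\mathcal E(m,B_0,e^{\bar Cd})\le\frac{\bar C}{dD}.$$
*If $d=1$, the same bound holds for $\mathcal E(m,B_0,1)$.*

*Proof of the upper bounds in Theorems 3.2 and 3.4.* If $L<\bar C^2$, use the nested score and (3.3). Otherwise, take
$$D=\sqrt{mL}/\bar C,\qquad d=\max\{1,\lfloor\ell/\bar C^2\rfloor\}.$$
The hypotheses of Proposition 5.1 hold, and $\log B_0\le2L/\bar C\le L-1\le\log B$. If $\ell\ge\bar C^2$, then $\bar Cd\le\ell-1\le\log K$. If $\ell<\bar C^2$, then $d=1$ and the last assertion applies. In both cases $d\ge\ell/(2\bar C^2)$, which proves Theorem 3.4.

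For Theorem 3.2, take $B=\infty$ and $K=e^m$. By (3.1), $\bar S'(\Gamma(F),F)=0$ and $|\Gamma(F')-\Gamma(F)|\le|\bar S'(\Gamma(F),F')|$. Hence $\Gamma$ is continuous. ∎

The idea behind Proposition 5.1 is as follows. Suppose $q$ is uniform on a box that contains a minimiser of $\Lambda$. Then the equation
$$\mathbb E\big[(a-\Lambda(q,F))\,e^{(a-\Lambda(q,F))/\varepsilon}\big]=0$$
has a single root, which is a Gibbs average within $O(\varepsilon)$ of $\rho(F)$. We replace both the exponential and the choice of box by polynomials in $F$. Near the root, the exponential has to be matched essentially on one side of the origin only. There, a polynomial of degree $d$ can resolve a fraction $d^{-2}$ of its interval.

In what follows, $N$ is an even integer and $M\ge2$ is an integer, both fixed later. We set
$$\sigma=\frac{d(d+2)}3,\qquad A=N\sigma,\qquad W=\frac dD,\qquad\varepsilon=\frac WA,\qquad h=\frac{W}{20\kappa}.$$
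For $\bar C$ large, $W\le1$ and $4h<\min\{\alpha_1,1-\alpha_r\}$.

### 5.1. A Substitute for the Exponential

Let $P$ be the polynomial of degree $d$ defined by
$$P(\sin^2\vartheta)=\frac{\sin^2((d+1)\vartheta)}{(d+1)^2\sin^2\vartheta}.$$
Then $P(x)=\prod_{k=1}^d(1-x/\nu_k)$ with $\nu_k=\sin^2\frac{k\pi}{d+1}\in(0,1]$. Expanding at $\vartheta=0$ gives $\sum_k1/\nu_k=\sigma$. The leading coefficient has modulus $4^d/(d+1)^2$. Define the entire functions
$$b(x)=P(x)(\operatorname{sinc}x)^{2d},\qquad f(z)=z\,b(-z/A)^N .$$

**Lemma 5.2.** *Let $N\ge2(r+3)$ be even.*

1. *We have $zf(z)\ge0$ on $\mathbb R$, and $f(z)\ge z$ on $[0,A]$.*
2. *We have $|f(z)|\le A\,16^{Nd}e^{2Nd|\operatorname{Im}z|/A}$ on $\mathbb C$, and $|f'|\le e^{5Nd}$ on $\mathbb R$.*
3. *On $[-A,0]$, $|f(z)|+|f'(z)|\le C_0(1+|z|)^{-r-2}$, where $C_0$ depends only on $r$.*
4. *For each fixed $z_1>0$, as $N\to\infty$ and uniformly in $d$,*
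$$\sup_{-A\le z\le z_1}(1+|z|)^{r+1}\big(|f(z)-ze^z|+|f'(z)-(ze^z)'|\big)\to0 .$$

*Proof.* (1) The first claim holds because $N$ is even. For $x\in[0,1]$, we have $b(-x)\ge\big((1+x)(1-x^2/3)\big)^d\ge1$.

(2) We have $|P(x)|\le4^d(1+|x|)^d$ on $\mathbb C$. By (4.2),
$$|b(x)|\le16^de^{2d|\operatorname{Im}x|}(1+|x|)^{-d},$$
which gives the bound on $f$. Cauchy's estimate on a circle of radius $A$ gives the bound on $f'$.

(3) Let $x\in[0,1]$. If $\sigma x\le1$, the product formula gives $P(x)\le e^{-\sigma x}$. If $\sigma x>1$, the definition gives $P(x)\le1/(3\sigma x)$. In both cases
$$0\le b(x)\le P(x)\le(1+\sigma x)^{-1}.$$
Markov's inequality gives $|P'|\le2d^2$ on $[0,1]$, so $|b'|\le2d^2+2d\le6\sigma$ there. Consequently, on $[-A,0]$,
$$|f(z)|+|f'(z)|\le(1+7|z|)\,(1+|z|/N)^{-N/2}.$$
The right side decreases with $N$, and its value at $N=2(r+3)$ gives the claim.

(4) Since $\sum_k1/\nu_k=\sigma\ge d$, we have $b(-w/\sigma)=1+w+O(|w|^2)$ for complex $|w|\le1$, uniformly in $d$. Taking $w=z/N$ shows that $f(z)\to ze^z$ locally uniformly on $\mathbb C$, uniformly in $d$. The derivatives then converge as well. Part (3) controls the remaining negative values of $z$. ∎

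### 5.2. Random Thresholds

For each $j$ and each sign, let $k_j^\pm$ be the probability density on $[0,1]$ proportional to
$$\Big(\operatorname{sinc}\frac{u-\alpha_j^\pm}{h}\Big)^{2M},\qquad\alpha_j^\pm=\alpha_j\pm2h .$$
The normalising integral is at least $h/\sqrt M$, because $(\operatorname{sinc}x)^{2M}\ge\frac23$ for $|x|\le M^{-1/2}$.

Let $U_j^\pm$ have density $k_j^\pm$ and let $\xi$ be uniform on $[0,1]^r$, all independent. Integrating the bound $|\operatorname{sinc}x|\le1/|x|$ over $|x|>2$ gives
$$\mathbb P(|U_j^\pm-\alpha_j^\pm|>2h)\le4^{1-M},\qquad\mathbb E|U_j^\pm-\alpha_j|\le5h .$$
Let $\Omega_0$ be the event that $|U_j^\pm-\alpha_j^\pm|\le2h$ for all $j$ and both signs. Then $\mathbb P(\Omega_0^c)\le8r\,4^{-M}$, and we take $M$ large enough that this is at most $\frac12$.

Given $F$, define
$$q_j=(1-\xi_j)Q(U_j^-)+\xi_jQ(U_j^+),\qquad Z=\frac{\Lambda(q,F)-\rho(F)}{\varepsilon},\qquad H(z)=\mathbb P(Z\le z,\ \Omega_0).$$

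**Lemma 5.3.** *For every $F$, we have $Z\ge0$, $\mathbb EZ\le A/2$, and $Z\le A/2$ on $\Omega_0$. Moreover, $H(\mu z)\le\mu^rH(z)$ for $\mu\ge1$ and $z>0$. Consequently, $H(1)\ge A^{-r}/2$ and*
$$\mathbb E\big[(1+(Z-z)_+)^{-r-1};\,\Omega_0\big]\le2^{r+1}H(z)\qquad\text{for }z\ge1 .\tag{5.1}$$

*Proof.* The first claims follow from (2.2) and $10\kappa h=W/2$.

Condition on the variables $U_j^\pm$. On $\Omega_0$ we have $U_j^-\le\alpha_j\le U_j^+$, so $Z$ is a convex function of $\xi$ that vanishes at some $\xi^*\in[0,1]^r$. The contraction with centre $\xi^*$ and ratio $1/\mu$ maps $\{Z\le\mu z\}$ into $\{Z\le z\}$. Comparing volumes and averaging gives the inequality for $H$. In particular, $\frac12\le H(A)\le A^rH(1)$.

In (5.1), the event $\{Z\le2z\}$ contributes at most $2^rH(z)$. For $i\ge1$, the event $\{2^iz<Z\le2^{i+1}z\}$ contributes at most $2^{-i(r+1)}2^{(i+1)r}H(z)=2^{r-i}H(z)$. Summing gives the claim. ∎

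### 5.3. The Expected Gradient

Put $\eta=A^{-r-1}/200$. The next lemma fixes $N$.

**Lemma 5.4.** *There are $N\ge z_1\ge2$ and $c_0>0$, depending only on $r$, with the following property. On an interval containing $[-1,z_1]$, let*
$$v(z)=\mathbb E[f(z-Z);\,\Omega_0]+\eta\,(z-\mathbb EZ)+\Delta(z),$$
*where $\Delta$ is continuously differentiable and $|\Delta|+|\Delta'|\le\eta/4$. Then $v$ has a zero $z_F\in(-1,z_1)$, and on the whole interval*
$$c_0\eta\,(z-z_F)^2\le(z-z_F)\,v(z)\le2e^{5Nd}(z-z_F)^2 .$$

*Proof.* We compare $v$ with
$$v_*(z)=\mathbb E[(z-Z)e^{z-Z};\,\Omega_0]=Je^z(z-z_*),$$
where $J=\mathbb E[e^{-Z};\Omega_0]\ge H(1)/e$ and $z_*=\mathbb E[Ze^{-Z};\Omega_0]/J$. By (5.1) with $z=1$, we have $0\le z_*\le z_0$ for some $z_0$ depending only on $r$. Set
$$z_1=\max\{z_0+1,\ 2^{2r+2}C_0+2\}.$$

*The range $[-1,z_1]$.* Here $1+Z\le(1+z_1)(1+|z-Z|)$, and $z-Z\ge-A$ on $\Omega_0$. By Lemma 5.2(4) and (5.1), we can fix $N\ge z_1$, depending only on $r$, so that the first term of $v$ is within $H(1)/50$ of $v_*$, where we add the errors in value and in derivative. In the same sense, the second term is at most $2\eta A\le H(1)/50$, and so is the third.

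It follows that $e^{-z}v(z)$ differs from $J(z-z_*)$ by at most $3eH(1)/50$, both in value and in derivative. This function is therefore negative at $-1$, positive at $z_1$, and has slope at least $H(1)/5$. It has a unique zero $z_F$, and
$$(z-z_F)\,v(z)\ge\frac{H(1)}{5e}(z-z_F)^2\ge\eta\,(z-z_F)^2\qquad\text{on }[-1,z_1].$$

*The range $z\le-1$.* Since $f(z-Z)\le0$, we have $v(z)\le\eta z+\eta/4\le\eta z/2$.

*The range $z_1\le z\le A$.* By Lemma 5.2(1), Lemma 5.2(3) and Lemma 5.3,
$$\mathbb E[f(z-Z);\Omega_0]\ge\frac z2H\Big(\frac z2\Big)-2^{r+1}C_0H(z)\ge\Big(\frac z2-2^{2r+1}C_0\Big)H\Big(\frac z2\Big)\ge H(1).$$
Hence $v(z)\ge H(1)+\eta z-\eta A/2-\eta/4\ge\eta z$.

*The range $z\ge A$.* Here $f(z-Z)\ge0$ on $\Omega_0$, so $v(z)\ge\eta(z-A/2)-\eta/4\ge\eta z/4$.

In the last three ranges, $z-z_F$ has the sign of $z$ and $|z-z_F|\le(1+z_1)|z|$. This proves the lower bound with $c_0=1/(4+4z_1)$. The upper bound follows from $|v'|\le e^{5Nd}+2\eta$. ∎

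### 5.4. Estimation from Inner Transitions

For a polynomial $p(x)=\sum_i\pi_ix^i$ of degree at most $n$, its *polarisation* is
$$p^{[n]}(y_1,\dots,y_n)=\sum_i\pi_i\,e_i(y)\Big/\binom ni ,$$
where $e_i$ is the elementary symmetric polynomial of degree $i$. It is the unique symmetric multi-affine function that equals $p$ on the diagonal. In particular, polarisation commutes with translations, and $\mathbb E\,p^{[n]}(Y_1,\dots,Y_n)=p(\mathbb EY_1)$ for bounded i.i.d. variables. The next proof uses an inequality of the kind studied in [11].

**Lemma 5.5.** *Let $\deg p\le D'\le n$. Let $y_1,\dots,y_n$ be real numbers with mean $\bar y$ and $|y_k-\bar y|\le s$. If $|p(\bar y+\zeta)|\le G\,e^{D'|\zeta|}$ for complex $|\zeta|\le1$, then*
$$|p^{[n]}(y)|\le\sqrt2\,G\exp\big(e^3s^2D'^2/n\big).$$

*Proof.* Let $1\le i\le D'$. Cauchy's estimate with radius $i/D'$ bounds the $i$-th Taylor coefficient of $p$ at $\bar y$ by $G(eD'/i)^i$.

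The numbers $y_k-\bar y$ sum to zero, and $|1+w|^2\le e^{2\operatorname{Re}w+|w|^2}$. Therefore
$$\Big|\prod_k\big(1+\zeta(y_k-\bar y)\big)\Big|\le e^{ns^2|\zeta|^2/2}.$$
Cauchy's estimate with $|\zeta|^2=i/(ns^2)$ gives $|e_i(y-\bar y)|\le(ens^2/i)^{i/2}$.

Put $x=e^3s^2D'^2/n$. Since $\binom ni\ge(n/i)^i$, the $i$-th term of the polarisation about $\bar y$ is at most $G(x/i)^{i/2}\le G(x^i/i!)^{1/2}$. The constant term is at most $G$. By the Cauchy–Schwarz inequality, the sum is at most
$$G\Big(\sum_{i\ge0}2^{-i}\Big)^{1/2}\Big(\sum_{i\ge0}\frac{(2x)^i}{i!}\Big)^{1/2}=\sqrt2\,Ge^x .\qquad∎$$

*Proof of Proposition 5.1.* Take $N$ from Lemma 5.4. Take $M=C_1d$, with the integer $C_1$ so large that
$$8r\,4^{-M}(A+1)e^{5Nd}\le\eta/8\qquad\text{for all }d\ge1 .\tag{5.2}$$

*Step 1: passage to polynomials.* Let $\psi(s)=\varepsilon f(s/\varepsilon)$. For real $s,u$ and complex $\zeta$, Lemma 5.2(2) and (4.2) give
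$$|\psi(s+\zeta)|\le W16^{Nd}e^{2ND|\zeta|},\qquad|k_j^\pm(u+\zeta)|\le\frac{16\sqrt M}{h}\,\frac{e^{(2M+4)|\zeta|/h}}{(1+|u-\alpha_j^\pm|/h)^4}.\tag{5.3}$$
The second bound uses $1+|x|\le(1+|x+w|)\,e^{|w|}$.

Since $M/h\le CD$ and $d\le D$, these entire functions are all bounded by $e^{CD(1+|\zeta|)}$ at $\zeta$. Let $\hat\psi$ and $\hat k_j^\pm$ be their Taylor polynomials at $0$ of degree $D'=\lceil C_2D\rceil$. By Cauchy's estimate on the circle of radius $2(\kappa+3)$, the truncation errors on $|\zeta|\le\kappa+3$ are at most
$$\delta:=e^{CD}2^{-C_2D}.$$

Write $du$ for Lebesgue measure in the $2r$ variables $u_j^\pm\in[0,1]$, and let $q_j=(1-\xi_j)Q(u_j^-)+\xi_jQ(u_j^+)$. Define
$$\Psi(a,F)=\iint\prod_{j,\pm}\hat k_j^\pm(u_j^\pm)\,\Big[\hat\psi\big(a-\Lambda(q,F)\big)+\eta\big(a-\Lambda(q,F)\big)\Big]\,du\,d\xi .\tag{5.4}$$
Removing the hats changes $\Psi$ and $\partial_a\Psi$ by at most $e^{Cd}\delta$ in total.

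We have $\varepsilon\eta\ge cD^{-2r-4}$. We can therefore fix $C_2$ so that $e^{Cd}\delta\le\varepsilon\eta/8$ and $\delta\le h$, and so that $D'$ exceeds both rates $2ND$ and $(2M+4)/h$ in (5.3).

By this choice, (5.2) and Lemma 5.2(2), the function $v(z)=\Psi(\rho(F)+\varepsilon z,F)/\varepsilon$ has the form required in Lemma 5.4. Its domain contains $[-1,z_1]$, because $\varepsilon z_1\le W\le1$. Hence $\Psi/(c_0\eta)$ satisfies the inequalities (3.1) in place of $\bar S'$, with $K\le e^{Cd}$ and $\Gamma(F)=\rho(F)+\varepsilon z_F$. In particular,
$$|\Gamma(F)-\rho(F)|\le z_1\varepsilon\le\frac{3}{dD}.$$

*Step 2: an unbiased gradient.* Let $n=\lfloor m/(2r+1)\rfloor$. For $\bar C$ large, $n-1\ge D'$. Divide the observations into $2r+1$ blocks of size $n$, discarding any that remain. There is one block $Y^{j,\pm}$ for each $j$ and each sign, and a last block $Y'$.

For $1\le i\le n$, let $nw_i^{j,\pm}$ be the value of $(\hat k_j^\pm)^{[n-1]}$ at a vector with $i-1$ ones and $n-i$ zeros. Taking expectations over Bernoulli variables gives
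$$\hat k_j^\pm(u)=\sum_{i=1}^nw_i^{j,\pm}\cdot n\binom{n-1}{i-1}u^{i-1}(1-u)^{n-i}.\tag{5.5}$$
The factor multiplying $w_i^{j,\pm}$ is the density of the $i$-th order statistic of $n$ uniform variables.

For a multi-index $\mathbf i=(i_j^\pm)$, put $w_{\mathbf i}=\prod_{j,\pm}w^{j,\pm}_{i_j^\pm}$, and define $q^{\mathbf i}$ from the order statistics of the blocks by
$$q^{\mathbf i}_j=(1-\xi_j)\,Y^{j,-}_{(i_j^-)}+\xi_j\,Y^{j,+}_{(i_j^+)} .$$
Let $\lambda_k=\lambda(q^{\mathbf i},Y_k')$ and $\bar\lambda=\frac1n\sum_k\lambda_k$, and set
$$\widehat\Psi(a)=\sum_{\mathbf i}w_{\mathbf i}\int\Big[\hat\psi^{[n]}(a-\lambda_1,\dots,a-\lambda_n)+\eta\,(a-\bar\lambda)\Big]d\xi .$$
Averaging first over $Y'$ and then using (5.5) shows that $\mathbb E_F\widehat\Psi(a)=\Psi(a,F)$. The score
$$S(a,Y_1,\dots,Y_m)=\frac1{c_0\eta}\int_0^a\widehat\Psi(a')\,da'$$
is a polynomial in $a$ with bounded Borel coefficients. By Step 1, it elicits $\Gamma$ and satisfies (3.1).

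*Step 3: the variance.* Write $\Xi$ for any quantity of the form $\exp(C(d+D^2/m))$, and let $u_i=(i-1)/(n-1)$. Lemma 5.5 and (5.3) give
$$|w_i^{j,\pm}|\le\frac\Xi n\Big(\frac1h\Big(1+\frac{|u_i-\alpha_j^\pm|}h\Big)^{-4}+\delta\Big).$$
Since $(n-1)h\ge1$ and $\delta\le h$, summing over the grid yields
$$\sum_i|w_i^{j,\pm}|\Big(1+\frac{|u_i-\alpha_j|}{h}\Big)\le\Xi .\tag{5.6}$$
By Lemma 5.5, (5.3) and (5.6), the part of $\widehat\Psi$ that involves $\hat\psi$ is bounded by $W\Xi$.

Up to a deterministic term, the other part is $-\eta\sum_{\mathbf i}w_{\mathbf i}\int(\bar\lambda-\rho(F))\,d\xi$. Represent the observations as $Q$ applied to independent uniform variables. The $i$-th uniform order statistic is within $C/\sqrt n$ of $u_i$ in $L^2$. Also, $\|\bar\lambda-\Lambda(q^{\mathbf i},F)\|_2\le\kappa/\sqrt n$. By (2.2),
$$\|\bar\lambda-\rho(F)\|_2\le\frac C{\sqrt n}+C\sum_{j,\pm}\big|u_{i_j^\pm}-\alpha_j\big| .$$
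With (5.6), the standard deviation of $S'$ is therefore at most $(W+m^{-1/2})\,\Xi$. Since $W=d/D\le d/\sqrt m$, this proves (3.2) with $B=B_0$.

*Step 4: least squares.* Let $d=1$. Replace the bracket in (5.4) by $a-\Lambda(q,F)$, and the bracket in $\widehat\Psi$ by $a-\bar\lambda$. Then $\Psi(a,F)=\bar w\,(a-\Gamma(F))$, where $\bar w=\sum_{\mathbf i}w_{\mathbf i}=1+O(\delta)$ does not depend on $F$, and
$$\Gamma(F)-\rho(F)=\varepsilon\,\mathbb EZ+O(\delta)=O(1/D).$$
For $\bar C$ large, $\bar w\ge\frac12$ and $\Gamma(F)\in\mathbb A$. Dividing by $\bar w$ instead of $c_0\eta$ gives $K=1$, and Step 3 still bounds the variance. ∎

## 6. Generalisation to Several Periods

We now return to the dynamic problem. To isolate the effect of the score, we let the critic minimise its expected score exactly at every state. If the score at period $t$ elicits $\Gamma_t$, the critic is
$$\widehat V_t(s)=\Gamma_t\big(c_t+\widehat V_{t+1}(s_{t+1})\mid s_t=s\big),\qquad\widehat V_{T+1}=0 .$$

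**Corollary 6.1.**

1. *Suppose that $c_t+V_{t+1}(s_{t+1})$ lies in a known compact interval $I_t$. Project the targets onto $I_t$, and use the scores from Theorem 3.4 rescaled to $I_t$. Then*
$$\sup_s|\widehat V_0(s)-V_0(s)|\le\frac{C}{\ell\sqrt{mL}}\sum_{t=0}^T|I_t| .$$
2. *Let $\Gamma_0,\dots,\Gamma_T$ be continuous real-valued statistics of compactly supported laws, each elicitable with $m$ observations. Then there are two environments with costs in $[0,1]$ whose critics coincide at every period, but whose values $V_0$ differ by at least $c\,(T+1)/m^2$.*

*Proof.* (1) Both $\rho$ and the projection are $1$-Lipschitz in the supremum norm. The error at period $t$ is therefore at most the error at period $t+1$, plus $|I_t|$ times the bias of the score.

(2) We use independent costs, with the state recording the period and the last cost. Then $\widehat V_t$ and $V_t$ depend only on $t$. Proceed backwards, and suppose that the two environments share the value $\widehat V_{t+1}$. Apply Theorem 3.2 to $\Gamma_t$ on the interval $\widehat V_{t+1}+[0,1]$. It provides two laws for $c_t$ that give the same $\widehat V_t$, with the risk of the first exceeding that of the second by at least $c/m^2$. Since $V_0=\sum_t\rho(c_t)$, these differences add. ∎

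## 7. Conclusion

We have determined the optimal order of the bias for a single-output critic with at most $m$ inner transitions per state. The nested approach is optimal at its own noise level. Other scores do much better, down to order $m^{-2}$, but that rate requires both the noise and the condition number to be exponential in $m$. When the noise is polynomial in $m$, a bias of $\epsilon$ needs at least order $\epsilon^{-2}/\log^3(1/\epsilon)$ inner transitions. The additional quantile networks of [7] remove this requirement.

Our bounds concern the population minimiser, and do not include the errors from approximating it with a network or from training. The lower bounds allow nonconvex scores, and we do not claim that the scores of Section 5 are convex when $K>1$. The sharp trade-off for convex scores remains open, as do the cases of spectra with infinite support and of critics with more than one but at most $r$ outputs.

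## References

[1] S. Bernstein, Sur la meilleure approximation de $|x|$ par des polynomes de degrés donnés, *Acta Math.* 37 (1914).

[2] J. Blanchet and P. Glynn, Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization, *Winter Simulation Conference*, 2015.

[3] T. Cai and M. Low, Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional, *Ann. Statist.* 39 (2011).

[4] H. Cao, J.-Q. Hu and J. Hu, Estimation, sensitivity analysis, and optimization of distortion risk measures via simulation, arXiv:2610.13751.

[5] S. Casalaina-Martin, R. Frongillo, T. Morgan and B. Waggoner, Multi-observation elicitation, *COLT*, 2017.

[6] A. Coache and S. Jaimungal, Reinforcement learning with dynamic convex risk measures, *Math. Finance* 34 (2024).

[7] A. Coache, S. Jaimungal and Á. Cartea, Conditionally elicitable dynamic risk measures for deep reinforcement learning, arXiv:2206.14666.

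[8] T. Fissler and J. Ziegel, Higher order elicitability and Osband's principle, *Ann. Statist.* 44 (2016).

[9] R. Frongillo and I. Kash, Elicitation complexity of statistical properties, *Biometrika* 108 (2021).

[10] T. Gneiting, Making and evaluating point forecasts, *J. Amer. Statist. Assoc.* 106 (2011).

[11] P. Gopalan and A. Yehudayoff, Concentration for limited independence via inequalities for the elementary symmetric polynomials, *Theory Comput.* 16 (2020).

[12] X. Han, R. Wang and Q. Wu, Higher-order Gini indices: an axiomatic approach, arXiv:2508.10663.

[13] A. Kalai and S. Vempala, Simulated annealing for convex optimization, *Math. Oper. Res.* 31 (2006).

[14] A. Klivans and R. Servedio, Learning intersections of halfspaces with a margin, *J. Comput. System Sci.* 74 (2008).

[15] D. Levy, Y. Carmon, J. Duchi and A. Sidford, Large-scale methods for distributionally robust optimization, *NeurIPS*, 2020.

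[16] R. Mehta, V. Roulet, K. Pillutla, L. Liu and Z. Harchaoui, Stochastic optimization for spectral risk measures, *AISTATS*, 2023.

[17] M. Minsky and S. Papert, *Perceptrons*, MIT Press, 1969.

[18] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.

[19] R. T. Rockafellar and S. Uryasev, Conditional value-at-risk for general loss distributions, *J. Bank. Finance* 26 (2002).

[20] A. Ruszczyński, Risk-averse dynamic programming for Markov decision processes, *Math. Program.* 125 (2010).

[21] R. Servedio, L.-Y. Tan and J. Thaler, Attribute-efficient learning and weight-degree tradeoffs for polynomial threshold functions, *COLT*, 2012.

[22] J. Ziegel, Coherence and elicitability, *Math. Finance* 26 (2016).
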